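# A SPLITTING THEOREM FOR HOLOMORPHIC SYSTEMS IN HÄUSSLER'S CLASS, AND THE GAUSS-NEWTON METHOD AT ISOLATED RANK-DEFICIENT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what Häussler's residual condition says about the points where the Jacobian loses rank. Suppose that a holomorphic system on a connected domain satisfies the condition and has a stationary point whose fibre has the least possible dimension. We prove that the system then splits orthogonally, on the whole domain, into a block of constant rank and a block whose linearizations are all solvable. The first block carries the entire least squares residual, and the second carries every loss of rank. If a rank-deficient stationary point is isolated in its fibre and Häussler's constant is below one, the undamped Gauss-Newton method converges to it linearly from almost every nearby point, with no majorant condition. Both results fail for real analytic systems.

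**MSC 2020.** 65H10, 65K10, 49M15, 32S05.

**Keywords.** Gauss-Newton method, Häussler's condition, singular solution, holomorphic least squares problem.

## 1. INTRODUCTION

Let $D\subseteq\mathbb C^n$ be open and connected, and let $F:D\to\mathbb C^m$ be holomorphic and nonconstant. Stationary points of the problem

$$\min_{x\in D}\|F(x)\|^2 \tag{1.1}$$

are commonly sought by the Gauss-Newton method

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\dots, \tag{1.2}$$

where $\dagger$ denotes the Moore-Penrose inverse. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ makes this a special case of the real problem. Häussler [9] studied (1.2) for the systems that satisfy

$$\|F'(y)^\dagger(I-F'(x)F'(x)^\dagger)F(x)\|\le\kappa\|x-y\|,\qquad\forall x,y\in D, \tag{1.3}$$

with $\kappa<1$. His semilocal theorem was sharpened and extended in [10, 13, 7], and by Argyros and George [1], whose paper prompted this one.

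The class in [1] is defined by (1.3) and the inequality $\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0)$, which allows the rank to fall. The majorant hypotheses then rule this out on the open ball containing the iterates. We therefore ask: *how can a system satisfying (1.3) lose rank, and what does (1.2) do there?*

Two kinds of systems satisfy (1.3) for evident reasons. Those with $F(x)\in\operatorname{Im}F'(x)$ for all $x$ satisfy it with $\kappa=0$; we call them *consistent*. Those of constant rank satisfy it locally with some finite $\kappa$. We show that in the holomorphic case these are the only building blocks, provided that one stationary point has a fibre of minimal dimension (Theorem 3.5). We deduce that, for $\kappa<1$, method (1.2) converges from almost every point near an isolated rank-deficient solution, even one with nonzero residual (Theorem 3.7).

Earlier work on singular solutions takes other routes. Constant rank is assumed in [5], and Zeng [18] truncates the Jacobian at semiregular zeros. For square systems, Newton's method converges from cones or starlike domains under regularity conditions [14, 8], and its holomorphic dynamics at a multiple root can be intricate [17]. Deflation and endgame methods [12, 6, 11] change the system or the iteration in order to compute singular zeros. We know of no earlier structure theorem for the class (1.3).

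Section 2 collects the complex analysis that we need. Section 3 proves the two theorems. Section 4 gives special cases, and examples that mark the limits of the results.

## 2. BACKGROUND

We write $U(x,\rho)$ for an open ball, and set

$$T_x=\operatorname{Im}F'(x),\qquad P_x=F'(x)F'(x)^\dagger,\qquad N(x)=(I-P_x)F(x).$$

Thus $P_x$ is the orthogonal projector onto $T_x$. We call $N$ the *normal residual*. A point $x$ is stationary exactly when $F(x)=N(x)$. Let $r$ be the largest rank of $F'$, and let $D_r$ be the set where it is attained. On $D_r$, the space $T_x$ varies holomorphically, and $P_x$ and $N$ are real analytic.

The following facts are standard; see [4].

**Lemma 2.1.** *Let $Z$ be a proper analytic subset of a connected complex manifold $M$. Then $M\setminus Z$ is connected and dense. A holomorphic function on $M\setminus Z$ that is locally bounded on $M$ extends holomorphically to $M$. The polar set of a meromorphic function on $M$ is empty or a hypersurface.*

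**Lemma 2.2.** *An analytic germ of dimension $n-r$ at $0\in\mathbb C^n$ meets some $r$-dimensional linear subspace only at $0$. A germ of positive dimension contains a nonconstant holomorphic curve through its base point. If a point is isolated in its fibre under a holomorphic map, then near that point the map has finite fibres and generically injective derivative.*

**Lemma 2.3** (Remmert)**.** *A proper holomorphic map between open subsets of complex Euclidean spaces has finite fibres. It sends analytic sets of (pure) dimension $d$ to analytic sets of (pure) dimension $d$.*

**Lemma 2.4.** *Let $g(y,z)$ be holomorphic in $(y,\bar z)$ on a connected open set that meets the diagonal. If $g(y,y)\equiv0$, then $g\equiv0$.*

The use of Lemma 2.4 to obtain rigidity of complex submanifolds goes back to Calabi [2].

## 3. STRUCTURE AND CONVERGENCE ANALYSIS

The conditions (C) are the following.

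($c_1$) Inequality (1.3) holds with some $\kappa\in[0,\infty)$.

($c_2$) There is a stationary point $x^*\in D$ at which the fibre $F^{-1}(F(x^*))$ has dimension $n-r$.

**Remark 3.1.** No fibre has dimension below $n-r$. Condition ($c_2$) holds at every stationary point that is isolated in its fibre, and so at every strict local minimizer. It also holds at every stationary point if the rank is constant, or if $r=1$. We do not need $\kappa<1$ until Theorem 3.7. □

Let $W$ be the complex span of $\{N(x):x\in D\}$, and let $\Pi$ be the orthogonal projector onto $W$. Put

$$K=\Pi F,\qquad H=(I-\Pi)F,\qquad V_x=T_x\cap W.$$

Let $D'$ be the set where both $F'$ and $H'$ have their largest rank. Its complement is a proper analytic set. Since $V_x$ is the kernel of $I-\Pi$ on $T_x$, it has a constant dimension $e$ on $D'$ and varies holomorphically there.

**Proposition 3.2.** *Under ($c_1$), the following hold.*

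(i) *$N$ is continuous on $D$, and its values on any nonempty open subset span $W$.*

(ii) *The restriction of $F'(y)^\dagger$ to $W$ is locally bounded on $D$.*

(iii) *For each closed ball in $D$ there is an $L$ such that, for $y,z$ in that ball,*

$$\|(I-P_z)w\|\le L\|y-z\|\,\|w\|,\qquad\forall w\in V_y. \tag{3.1}$$

(iv) *$\dim V_x\ge e$ for every $x\in D$.*

*Proof.* (i) With $b=F'(x)^\dagger F(x)$ we have

$$N(y)-N(x)=(I-P_y)\big[F(y)-F(x)+(F'(x)-F'(y))b\big]-F'(y)F'(y)^\dagger N(x).$$

By (1.3), this tends to $0$ as $y\to x$. A vector orthogonal to $N$ on an open set is orthogonal to it on $D_r$ by analyticity, and then on $D$ by continuity.

(ii) Apply (1.3) to a basis $N(x_1),\dots,N(x_l)$ of $W$.

(iii) For $w\in V_y$ we have $(I-P_z)w=(I-P_z)(F'(y)-F'(z))F'(y)^\dagger w$. Now use (ii).

(iv) Take $y_j\to x$ in $D'$ such that the spaces $V_{y_j}$ converge. By (3.1), their limit lies in $T_x\cap W$. □

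The next result replaces the orthogonal projection of $F(y)$ by an oblique one.

**Proposition 3.3.** *Assume ($c_1$), and fix $z\in D_r$. For all $y$ in a dense open subset of $D$, we can write*

$$F(y)=t+w,\qquad t\in T_y,\quad w\in W\cap T_z^\perp. \tag{3.2}$$

*In this decomposition, $N(y)-w\in V_y$.*

*Proof.* Let $\Omega$ be the set of $(y,z)\in D_r\times D_r$ with $\mathbb C^m=T_y\oplus T_z^\perp$. If $M(\cdot)$ denotes local holomorphic frames of $T$, then $\Omega$ is given by $\det(M(z)^*M(y))\neq0$. So $\Omega$ contains the diagonal and is the complement of a proper analytic set in the variables $(y,\bar z)$. Hence it is connected, and its section at each fixed $z$ is dense.

The component of $F(y)$ in $T_z^\perp$ is

$$w(y,z)=F(y)-M(y)\big(M(z)^*M(y)\big)^{-1}M(z)^*F(y).$$

It is holomorphic in $(y,\bar z)$, and $w(y,y)=N(y)\in W$. Lemma 2.4, applied to $(I-\Pi)w$, gives $w(y,z)\in W$ on $\Omega$. Finally, $N(y)-w=t-P_yF(y)$ lies in both $W$ and $T_y$. □

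We come to the main step. Relation (3.2) says that a certain linear image of $F$ is a cone. The tangent spaces of a cone are constant along rays, and we follow the rays to the vertex.

**Proposition 3.4.** *Under (C), there is a ball $B$ centered at $x^*$ such that*

$$P_zV_y=V_z \tag{3.3}$$

*for all $y\in B\cap D'$ and all $z\in D'$ sufficiently close to $x^*$.*

*Proof.* Let $x^*=0$. Choose $B$, with closure in $D$, so small that $L\operatorname{diam}B<1$ in (3.1). For $z\in B$, define

$$\Lambda_z=(P_z,\,I-\Pi):\mathbb C^m\to\mathbb C^m\times\mathbb C^m,\qquad \Phi_z=\Lambda_zF.$$

By (3.1), $P_z$ is injective on $V_y$ for all $y\in B$. Hence $\Lambda_z$ is injective on $T_y$, and

$$\ker\Phi_z'(y)=\ker F'(y),\qquad \Lambda_zT_y\cap(\mathbb C^m\times\{0\})=P_zV_y\times\{0\}. \tag{3.4}$$

Let $z\in B\cap D_r$. Since $\Lambda_z$ annihilates the vector $w$ in (3.2),

$$\Phi_z(y)\in\Lambda_zT_y. \tag{3.5}$$

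This holds first for a dense set of $y$, and then for all $y\in B\cap D_r$ by continuity.

*Step 1: a slice.* By ($c_2$) and Lemma 2.2, there is an $r$-dimensional linear subspace on which $0$ is isolated in its $F$-fibre. By (3.4), $F$ is constant on every connected holomorphic curve in $B$ on which $\Phi_0$ is constant. So $0$ is also isolated in its $\Phi_0$-fibre on this subspace. Moreover $\Phi_0(0)=0$, because $F(0)=N(0)\in W$. We can therefore choose a ball $E$ in the subspace, centered at $0$ and with $\overline E\subset B$, and a number $\delta>0$ such that $\|\Phi_0\|\ge2\delta$ on $\partial E$.

The restriction $F|_E$ has generic rank $r$. Near a point of $E$ where it has this rank, the fibres of $F$ are transverse to $E$. Sliding along them gives a holomorphic retraction $\pi$ of a neighborhood in $D$ onto a neighborhood in $E$, with

$$F(y)=F(\pi y),\qquad T_y=T_{\pi y},\qquad V_y=V_{\pi y}. \tag{3.6}$$

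In particular, $E$ meets $D'$. Let $E'$ be the set of points of $E\cap D'$ at which $F|_E$ has rank $r$. Then $E\setminus E'$ is a proper analytic subset of $E$.

*Step 2: properness.* As $z\to0$,

$$\|P_0(I-P_z)\|=\|(I-P_z)(F'(0)-F'(z))F'(0)^\dagger\|\to0.$$

We also have $\|\Phi_0(y)\|\le\|\Phi_z(y)\|+\|P_0(I-P_z)\|\,\|F(y)\|$. Furthermore, $\|\Phi_z(0)\|=\|P_zN(0)\|\to0$ by (1.3). Thus every $z\in D'$ close enough to $0$ satisfies

$$\|\Phi_z\|>\delta\ \text{ on }\partial E,\qquad\|\Phi_z(0)\|<\delta.$$

Fix such a $z$. The set $E_z=\{y\in E:\|\Phi_z(y)\|<\delta\}$ is open in $E$ and nonempty, and $\Phi_z:E_z\to U(0,\delta)$ is proper. By Lemma 2.3, its image $Y$ is analytic of pure dimension $r$, and the set $Z=E_z\cap\Phi_z^{-1}(0)$ is finite.

Let $\Delta$ be the union of $\{0\}$, the singular set of $Y$, and $\Phi_z(E_z\setminus E')$. It is analytic of dimension less than $r$. If $y\in E_z$ and $\zeta=\Phi_z(y)\notin\Delta$, then

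$$\operatorname{Tan}_\zeta Y=\Lambda_zT_y. \tag{3.7}$$

*Step 3: rays.* By (3.5) and (3.7), the radial vector field is tangent to the manifold $Y\setminus\Delta$. So for $\zeta\in Y\setminus\Delta$ we have $\lambda\zeta\in Y$ for all complex $\lambda$ near $1$. Since $Y$ is analytic in the ball, the same holds for all $|\lambda|\le1$.

Fix $y\in E_z$ with $\zeta=\Phi_z(y)\notin\Delta$. The set of $\lambda$ with $\lambda\zeta\in\Delta$ is discrete, so there are nonzero $\lambda_j\to0$ with $\lambda_j\zeta\in Y\setminus\Delta$. Multiplication by $\lambda_j$ maps a neighborhood of $\zeta$ in $Y$ into $Y$. Hence $Y$ has the same tangent space at $\lambda_j\zeta$ as at $\zeta$.

Choose $y_j\in E_z$ with $\Phi_z(y_j)=\lambda_j\zeta$. By properness, we may assume that $y_j\to y'\in Z$. By (3.7), $\Lambda_zT_{y_j}=\Lambda_zT_y$ for all $j$. Passing to the limit in $\Lambda_zF'(y_j)b$ for each fixed $b$ gives $\Lambda_zT_{y'}\subseteq\Lambda_zT_y$. Then (3.4) gives $P_zV_{y'}\subseteq P_zV_y$. The right side has dimension $e$, and the left side has dimension at least $e$ by Proposition 3.2(iv). Therefore

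$$P_zV_y=P_zV_{y'}.$$

*Step 4: conclusion.* The map $y\mapsto P_zV_y$ is holomorphic from the connected set $B\cap D'$ to a Grassmannian. As $Z$ is finite, Step 3 shows that it takes finitely many values on a nonempty open subset of $E'$. It is thus locally constant there. By (3.6), it is constant on an open subset of $B\cap D'$, and hence on all of $B\cap D'$. Its value at $y=z$ is $V_z$. □

**Theorem 3.5.** *Suppose that (C) holds. Then the orthogonal decomposition $F=H+K$ has the following properties.*

(a) *$\operatorname{Im}F'(x)=\operatorname{Im}H'(x)\oplus\operatorname{Im}K'(x)$ for every $x\in D$.*

(b) *$H(x)\in\operatorname{Im}H'(x)$ for every $x\in D$.*

(c) *$K'$ has constant rank on $D$.*

(d) *$F'(x)^\dagger K'(x)$ is locally bounded on $D$.*

*Moreover, $K$ satisfies (1.3) with the same $\kappa$, and $H$ vanishes at every stationary point of (1.1).*

*Conversely, suppose that a holomorphic map $F$ decomposes along two complementary orthogonal subspaces so that (a)–(d) hold. Then (1.3) holds on each compact subset of $D$ with some finite constant.*

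*Proof.* Fix $z$ as in Proposition 3.4. For $y$ in a nonempty open subset of $B\cap D'$, Proposition 3.3 and (3.3) give

$$P_zN(y)=P_z(N(y)-w)\in P_zV_y=V_z\subseteq W.$$

These vectors $N(y)$ span $W$, so $P_zW\subseteq W$. Since $P_z$ is self-adjoint, it commutes with $\Pi$. This holds for an open set of $z$, and hence on $D_r$ by analyticity. Consequently $\operatorname{Im}K'(z)=\Pi T_z=V_z$ on $D_r$, and the largest rank of $K'$ is $e$.

Now let $x\in D$ be arbitrary. We have $V_x\subseteq\Pi T_x=\operatorname{Im}K'(x)$ and $\dim V_x\ge e$. Thus $\operatorname{Im}K'(x)=V_x$ has dimension $e$ and lies in $T_x$. This proves (c) and (a).

By (a), $N$ is the sum of the normal residuals of $H$ and $K$. The first lies in $W^\perp$, while the second and $N$ lie in $W$. So the first vanishes, which is (b), and $N$ is the normal residual of $K$. Property (d) follows from Proposition 3.2(ii).

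At a stationary point, $F=N\in W$, so $H=0$. Next, by (a), the vector $b=F'(y)^\dagger N(x)$ solves $K'(y)b=K'(y)K'(y)^\dagger N(x)$. The shortest solution of this equation is $K'(y)^\dagger N(x)$. Hence $K$ satisfies (1.3) with the same $\kappa$.

For the converse, (a) and (b) show that $N$ is the normal residual of $K$, and that

$$F'(y)^\dagger N(x)=\big[F'(y)^\dagger K'(y)\big]\,K'(y)^\dagger N(x).$$

The bracket is locally bounded by (d). By (c), the other factor is smooth in $(x,y)$, and it vanishes for $x=y$. □

To study (1.2), we need to integrate the consistent block. The next lemma follows a classical pattern. Saito [15] derived weighted homogeneity of an isolated hypersurface singularity from an Euler vector field, and the averaging argument is Cartan's [3].

**Lemma 3.6.** *Let $H$ be holomorphic and consistent near $0\in\mathbb C^d$, with an isolated zero at $0$. Then there are holomorphic coordinates $u$ centered at $0$ and positive integers $a_1,\dots,a_d$ such that*

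$$\sum_{i=1}^d\frac{u_i}{a_i}\,\frac{\partial H}{\partial u_i}=H. \tag{3.8}$$

*Equivalently, $H$ is a polynomial whose monomials $u^\alpha$ satisfy $\sum_i\alpha_i/a_i=1$.*

*Proof.* Where $H'$ is injective, the equation $H'X=H$ has a unique solution. By Cramer's rule, $X$ is meromorphic, and it is holomorphic at those points.

Suppose that $X$ has a polar hypersurface $\Gamma$. Then $H'$ is not injective on $\Gamma$. Since $H$ has finite fibres, $H|_\Gamma$ has generic rank $d-1$. Near a generic point of $\Gamma$ we can thus use coordinates $(p,t)$, where $\Gamma=\{t=0\}$ and $p=\ell H$ for a linear map $\ell:\mathbb C^m\to\mathbb C^{d-1}$. In these coordinates, $\ell H_p=I$ and $\ell H_t=0$, so $H_t=0$ on $\Gamma$. At a generic point of $\Gamma$ we therefore have $H_t=t^{k-1}b(p,t)$, with $k\ge2$ and $b\ne0$.

Put $R=H-H_pp$. Applying $\ell$ to $H'X=H$ gives $X_p=p$, and then $X_tH_t=R$. On $\Gamma$, consistency gives $H=H_pc$ for some $c$. Applying $\ell$ shows that $c=p$, so $R=0$ on $\Gamma$. Also $R_t=H_t-H_{tp}p=O(t^{k-1})$. Hence $R=O(t^k)$ and $X_t=O(t)$, a contradiction. So $X$ is holomorphic.

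The real-time flow $\psi_\theta$ of $\mathrm iX$ satisfies $H\circ\psi_\theta=e^{\mathrm i\theta}H$. For small $\varepsilon$, the component of $\{\|H\|<\varepsilon\}$ containing $0$ is relatively compact. The flow is complete on this component and fixes $0$. The map $\psi_{2\pi}$ permutes each of the finite fibres of $H$, so every point is periodic. By Baire's theorem and the identity theorem, $\psi_{2\pi q}=\mathrm{id}$ for some integer $q\ge1$. The map

$$u\mapsto\frac1{2\pi q}\int_0^{2\pi q}\psi_\theta'(0)^{-1}\psi_\theta(u)\,d\theta$$

is tangent to the identity and conjugates the flow to its linear part. A periodic linear flow is diagonalizable, so $X=\sum_i w_iu_i\,\partial/\partial u_i$ in suitable coordinates.

Finally, $H$ does not vanish identically on the $i$-th axis. Its Taylor series thus contains a term $u_i^{a_i}$ with $a_i\ge1$, and $H'X=H$ forces $w_i=1/a_i$. □

We can now state the convergence result.

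**Theorem 3.7.** *Suppose that (1.3) holds with $\kappa<1$. Let $x^*$ be a stationary point that is isolated in $F^{-1}(F(x^*))$, and suppose that $F'(x^*)$ is not injective. Then the following hold.*

(i) *In suitable holomorphic coordinates $(u,v)$ centered at $x^*$,*

$$F=H(u)+K(v),$$

*where $H$ and $K$ take values in orthogonal subspaces, $K$ is an immersion, and $H$ satisfies (3.8) with $a=\max_ia_i\ge2$. The variables $v$ may be absent.*

(ii) *Near $x^*$, the Gauss-Newton map extends from the points of full column rank to a real analytic map $G$ fixing $x^*$. The spectral radius of $G'(x^*)$ is*

$$\varrho=\max\{1-1/a,\ \sigma\}<1,$$

*where $\sigma\le\kappa$ is the spectral radius of the operator $A$ in (3.10), and $\sigma=0$ if $v$ is absent.*

(iii) *There are a neighborhood $O$ of $x^*$ and a constant $c$ such that, for Lebesgue almost every $x_0\in O$, the iterates (1.2) stay in $O$ and satisfy*

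$$\|x_k-x^*\|\le c\,\varrho^k\|x_0-x^*\|,\qquad k=0,1,\dots. \tag{3.9}$$

*The iterates of $G$ satisfy (3.9) for every $x_0\in O$.*

*Proof.* (i) Here $r=n$ and (C) holds, so Theorem 3.5 applies. By the constant rank theorem, there are local coordinates $(u,v)$ in which $K=K(v)$ is an immersion.

On $D_n$, the equation $F'Z_j=\partial K/\partial v_j$ has a unique solution by Theorem 3.5(a). This solution is holomorphic, and it is locally bounded near $x^*$ by (d). It therefore extends to a holomorphic vector field near $x^*$, with $Z_jH=0$ and $Z_jv_k=\delta_{jk}$. The brackets $[Z_j,Z_k]$ annihilate $H$ and $v$, and hence $F$. So they vanish on $D_n$, and thus identically.

Flowing along these commuting fields from $\{v=0\}$ gives new coordinates $(u,v)$ with $Z_j=\partial/\partial v_j$. Now $H=H(u)$ is consistent and has an isolated zero at $0$, so Lemma 3.6 applies. If all $a_i$ were $1$, then $H$ would be linear and injective, and $F'(x^*)$ would be injective. Hence $a\ge2$.

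(ii) Where $F'(x)$ is injective, $F'(x)^\dagger F(x)$ is the unique tangent vector $\xi$ with $F'(x)\xi=P_xF(x)$. By (i) and (3.8), its components in the coordinates $(u,v)$ are

$$\xi=\big((u_i/a_i)_i,\ K'(v)^\dagger K(v)\big).$$

This formula defines a real analytic vector field near $x^*$. We set $G(x)=x-\xi(x)$ in the original coordinates.

Stationarity gives $K'(0)^*K(0)=0$. Therefore $K'(v)^\dagger K(v)=v+Av+O(\|v\|^2)$, where

$$Av=\big(K'(0)^*K'(0)\big)^{-1}\big(K''(0)v\big)^*K(0). \tag{3.10}$$

The real-linear operator $A$ is self-adjoint for the inner product $\operatorname{Re}\langle K'(0)\,\cdot\,,K'(0)\,\cdot\,\rangle$, because $K''(0)$ is symmetric. Let $J$ be the derivative of $(u,v)\mapsto x$ at $0$. Since $\xi(x^*)=0$,

$$G'(x^*)=J\big[\operatorname{diag}(1-1/a_i)\oplus(-A)\big]J^{-1}. \tag{3.11}$$

It remains to bound $\sigma$. For $y\in D_n$ with coordinates $(u,v)$,

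$$F'(y)^\dagger N(x^*)=J(0,Av)+O(\|y-x^*\|^2).$$

By (1.3) and the density of $D_n$, we obtain $\|J(0,Av)\|\le\kappa\|J(u,v)\|$ for all $(u,v)$. Taking $u=0$ and $v$ an eigenvector of $A$ gives $\sigma\le\kappa$.

(iii) The operator (3.11) is diagonalizable over $\mathbb R$. Hence there are a norm $|\cdot|$ and a constant $c_0$ such that, near $x^*$,

$$|G(x)-x^*|\le(\varrho+c_0|x-x^*|)\,|x-x^*|.$$

A small ball $O$ in this norm is invariant under $G$, and the errors decrease geometrically on it. Since $\varrho\ge1/2$, the products $\prod_j(1+c_0|x_j-x^*|/\varrho)$ are uniformly bounded. This gives (3.9) for the iterates of $G$.

These iterates coincide with (1.2) as long as they stay in $D_n$. Let $s$ collect the variables $u_i$ with $a_i\ge2$. By (3.8), the other $u_i$ occur in $H$ only as linear terms, so $H'$ depends only on $s$. Thus $O\setminus D_n\subseteq\{g(s)=0\}$, where the polynomial $g$ is a nonzero maximal minor of $H'$.

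By (3.11), the map $s\circ G^k$ is a submersion at $x^*$, since $1-1/a_i\neq0$ for these variables. So the real analytic function $g\circ s\circ G^k$ is not identically zero on $O$, and its zero set is null. Removing these sets for $k=0,1,\dots$ completes the proof. □

**Remark 3.8.** At a rank-deficient point, the step of $G$ still solves the linearized least squares problem, but it need not be the shortest solution. Method (1.2) is run in the original variables and needs no knowledge of the splitting. For $n=m=1$, the rate $1-1/a$ is Schröder's rate at a root of multiplicity $a$ [16]. □

## 4. SPECIAL CASES AND APPLICATIONS

In some cases, the constant rank that the semilocal theory obtains from a majorant function already follows from (1.3).

**Corollary 4.1.** *Assume (C).*

(i) *If the normal residuals span $\mathbb C^m$, then $F'$ has constant rank on $D$.*

(ii) *If $F'$ vanishes at some point, then $N$ is constant and (1.3) holds with $\kappa=0$.*

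*Proof.* In case (i), $F=K$. In case (ii), $K'$ has constant rank $0$. So $N=K$ is constant, and it is orthogonal to every $T_y$. □

**Example 4.2** (rank deficiency with nonzero residual)**.** For $0<\varepsilon<1$, let

$$F(x)=\big((x_1+x_2^2)^2,\ x_2,\ 1+\tfrac\varepsilon2x_2^2\big).$$

The origin is stationary, with $\|F(0)\|=1$ and $\operatorname{rank}F'(0)=1$. Take $u=x_1+x_2^2$ and $v=x_2$, so that $Av=\varepsilon\bar v$. We have

$$\|F'(y)^\dagger N(x)\|\le(\varepsilon+o(1))\,|x_2-y_2|\qquad\text{as }x,y\to0.$$

So (1.3) holds on a small ball with any $\kappa\in(\varepsilon,1)$. Theorem 3.7 applies with $\varrho=\max\{1/2,\varepsilon\}$.

**Example 4.3** (the splitting fails over $\mathbb R$)**.** For real $s$ near $0$, put $\nu(s)=\sqrt{1-s^4/2}$ and $\varphi(s)=\int_0^s\tau\,\nu(\tau)^{-1}d\tau$. The curve $k(s)=(s^2+\mathrm i\nu)e^{\mathrm i\varphi}$ in $\mathbb C=\mathbb R^2$ satisfies $k'=se^{\mathrm i\varphi}$. Define the real analytic map $F(t)=(t^2,k(t^2))\in\mathbb R^3$. Then $N(t)=(0,\mathrm i\nu(t^2)e^{\mathrm i\varphi(t^2)})$, and

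$$F'(y)^\dagger N(x)=\frac{y\,\nu(x^2)\sin\big(\varphi(y^2)-\varphi(x^2)\big)}{2(1+y^4)}.$$

Thus (1.3) holds near $0$ with arbitrarily small $\kappa$. However, $F'(0)=0$ and $N$ is not constant. So Corollary 4.1(ii) fails over $\mathbb R$, and with it Theorem 3.5.

**Example 4.4** (the convergence theorem fails over $\mathbb R$)**.** On $\mathbb R^2$, let $F(x)=(x_1,\ x_2^3+x_1^4x_2+x_1^2)$. The Jacobian is invertible except at the origin, which is the only zero. Hence (1.3) holds with $\kappa=0$. Yet (1.2) sends $(t,0)$ to $(0,t^{-2})$. By continuity, open sets of starting points arbitrarily near the solution are thrown out of any given ball.

**Example 4.5** (isolation cannot simply be omitted)**.** The map $F(x)=(x_1^2,\,x_1^4x_2)$ on $\mathbb C^2$ is consistent. For $x_1\ne0$, the iteration is $(x_1,x_2)\mapsto(x_1/2,\,2x_2)$. It diverges from almost every point.

**Example 4.6** (the null set cannot be removed)**.** For $a=4,6$, put

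$$g_a(s)=s_1^a+s_2^a+(a-1)(s_1^{a-1}s_2-s_1s_2^{a-1}),\qquad R_a=\begin{pmatrix}a&a-1\\1-a&a\end{pmatrix}.$$

Write $x=(\zeta,\eta)\in\mathbb C^2\times\mathbb C^2$, and introduce the linear coordinates $p=\zeta+7R_6\eta$ and $q=\zeta+11R_4\eta$. The map

$$F=\big(g_4(p),\ p_1^2p_2^2,\ g_6(q),\ q_1^3q_2^3\big)$$

is weighted homogeneous, hence consistent, and its only zero is the origin. At $x_0=(t,0,0,0)$, with $t\neq0$ real, we have $F=(t^4,0,t^6,0)$. The nonzero rows of $F'(x_0)$ are

$$t^3(4,3,63,266),\qquad t^5(6,5,99,418).$$

The vector $t(-1,1,0,0)$ solves the linearized system. It lies in the row space, because

$$(-1,1,0,0)=-\tfrac{11}2(4,3,63,266)+\tfrac72(6,5,99,418).$$

So it is the Moore-Penrose step, and the next iterate is $(0,t,0,0)$. Rotating both $\zeta$ and $\eta$ by a right angle changes only the sign of the last component of $F$, and therefore commutes with (1.2). Hence (1.2) has cycles of period four arbitrarily close to the solution.

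**Remark 4.7.** Condition (1.3) is not necessary for convergence. For $F(t)=(t^2,t^3)$ on $\mathbb C$, the correction is $t(2+3|t|^2)/(4+9|t|^2)$, so (1.2) converges. But (1.3) fails near $0$, by Corollary 4.1(ii).

We have not determined whether ($c_2$) can be dropped from Theorem 3.5. Theorem 3.7 gives no explicit radius for $O$, and it makes no claim about nonisolated solutions. □
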